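# Non-convex scenario optimization: a priori guarantees from topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex scenario program, the number of observations needed for a prescribed reliability can be fixed in advance from the number $d$ of variables. For non-convex programs, the general theory assesses reliability only after a solution has been computed. This paper develops an a priori theory in which convexity is replaced by a topological count. The constraints are arbitrary closed subsets of $\mathbb R^d$, and the cost has compact sublevel sets. Suppose that, below a given cost level, the feasible sets generated by *at most $d$* scenarios have expected total Betti number at most $b$. We prove that, with $O((d\ln(1/\epsilon)+\ln(b/\beta))/\epsilon)$ scenarios and confidence $1-\beta$, the feasible set below that level has a compact subset with the same cohomology whose points all have risk at most $\epsilon$. This holds even where uniform convergence fails. If $b$ counts the topological changes across all cost levels, then every strict local minimizer has risk at most $\epsilon$, and for $b\ge 2^d$ the sample size is optimal up to an absolute constant. The method extends to discarded constraints and, for bounded losses obeying a similar topological bound and a uniform law of large numbers with no rate, to the landscape of the empirical risk.

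**Keywords** Scenario approach · Non-convex optimization · Sample complexity · Betti numbers · Statistical learning

**Mathematics Subject Classification** 90C15 · 90C26 · 68Q32 · 55N30

## 1 Introduction

Anyone who plans a data-driven design has to decide how many observations to collect. In convex optimization, the scenario approach settles this by counting variables. The dimension alone cannot settle it for non-convex problems, since arbitrarily many unrelated designs can be placed on a line. The question is then what else must be known about the problem. We show that one further number suffices, and that it can be read from programs containing no more than $d$ observations.

### 1.1 The scenario program

Let $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, and let $c:\mathcal X\to\mathbb R$ be a cost. Each outcome $\delta$ of a probability space $(\Delta,\mathcal D,\mathbb P)$ determines a constraint set $\mathcal X_\delta$. Given independent scenarios $\delta_1,\ldots,\delta_N$ with law $\mathbb P$, one solves

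$$
\min_{x\in F_N}c(x),\qquad F_N:=\mathcal X\cap\mathcal X_{\delta_1}\cap\cdots\cap\mathcal X_{\delta_N},\tag{1}
$$

where $F_0=\mathcal X$. The *risk* of $x$ and its empirical counterpart are

$$
V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\},\qquad \hat V_N(x)=\frac1N\,\#\{i\le N:x\notin\mathcal X_{\delta_i}\}.
$$

As is customary, the events and random variables under consideration are assumed measurable.

### 1.2 The results of [1] and what they leave open

For convex programs, $N=O((d+\ln(1/\beta))/\epsilon)$ scenarios give a solution of risk at most $\epsilon$ with confidence $1-\beta$ [2, 3]. Garatti and Campi [1] removed convexity and non-degeneracy from the a posteriori theory. Their bound is a function of the *complexity*, the size of a smallest sub-list of scenarios that reproduces the solution. Calafiore [4] has since found the exact worst-case bound at the observed complexity for optimization problems. A looser a posteriori bound applies to arbitrary algorithms [5].

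The complexity of a non-convex program is not bounded by $d$, so these results do not by themselves prescribe $N$. They also concern one selected solution, whereas a non-convex program may have many local minimizers lying in different pieces of the feasible set.

A priori results for non-convex programs use, among other hypotheses, a fixed finite union of convex programs [6], a margin in the constraints [7, 8], or a finite Vapnik–Chervonenkis (VC) dimension [9]. The VC approach proves that *every* point of $F_N$ is reliable. That conclusion is false for general convex programs (Example 1), so the VC approach does not contain the convex theory.

### 1.3 The role of convexity

A nonempty compact convex set has the cohomology of a point, and the convex theory provides one reliable point in it. The convex theorem can therefore be read as saying that *the feasible set has a reliable subset with the same cohomology*. We show that this statement survives without convexity.

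The scenarios cut the domain into cells according to which constraints are satisfied. There can be $2^N$ nonempty cells, which is why uniform convergence fails. Under our hypothesis, however, only polynomially many cells carry cohomology. These are few enough to generalize simultaneously, and unreliable cells can be removed without changing the cohomology.

### 1.4 The contribution of this paper

Section 2 states the main result, Theorem 1. Section 3 derives a sample size valid for all strict local minimizers of (1), under a bound $b$ on the topological changes across all cost levels, and proves it optimal for $b\ge2^d$. If that bound holds for every number of scenarios, the risk decays at the rate $1/N$ of the convex theory. Section 4 treats discarded constraints and empirical risk landscapes. The longer proofs are in Sect. 5.

## 2 An a priori theory without convexity

**Assumption 1** (closedness) Every $\mathcal X_\delta$ is closed, and $\{x\in\mathcal X:c(x)\le\gamma\}$ is compact for every $\gamma\in\mathbb R$.

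We use sheaf cohomology with rational coefficients. For a locally compact $Y\subseteq\mathbb R^d$, put

$$
h(Y)=\sum_q\dim H_c^q(Y)\in[0,\infty],
$$

where the subscript denotes compact supports. For a compact polyhedron, $h$ is the usual total Betti number, which counts components and holes of all dimensions. If $A\subseteq B$ are compact, then $H_c^*(B\setminus A)=H^*(B,A)$. In particular, $h(B\setminus A)=0$ exactly when the restriction $H^*(B)\to H^*(A)$ is an isomorphism.

Fix a nonempty set $\Gamma\subseteq\mathbb R$ of cost levels.

**Definition 1** (topological variation) For $F$ closed in $\mathcal X$, let

$$
\tau(F)=\sup\ \sum_{l=1}^L h\big(F\cap\{\gamma_{l-1}<c\le\gamma_l\}\big),
$$

where $\gamma_0=-\infty$ and the supremum is over all finite sequences $\gamma_1<\cdots<\gamma_L$ in $\Gamma$.

For $\Gamma=\{\gamma\}$, this is the total Betti number of $F\cap\{c\le\gamma\}$. For $\Gamma=\mathbb R$, it counts the births and deaths of components and holes as the level rises. For a Morse function on a closed manifold, that count is the number of critical points.

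**Assumption 2** (topology of small programs) There is a finite $b\ge1$ such that $\mathbb E\,\tau(F_m)\le b$ for $m=0,1,\ldots,d$.

**Definition 2** (core) An *$\epsilon$-core* of a compact set $F\subseteq\mathcal X$ is a compact $K\subseteq F$ such that

i. $V(x)\le\epsilon$ for every $x\in K$;

ii. the restriction $H^*(F)\to H^*(K)$ is an isomorphism.

A core meets every connected component of $F$. Indeed, a component disjoint from $K$ would lie, by compactness, in a subset of $F$ that is both open and closed and misses $K$. The indicator of that subset would be a nonzero class in $H^0(F)$ restricting to zero.

To allow for violated scenarios, define

$$
F_N(k,\gamma)=\{x\in\mathcal X:\ c(x)\le\gamma,\ \hat V_N(x)\le k/N\}.
$$

For $\beta\in(0,1)$ and $N\ge d+1$, put

$$
D=(d+1)\ln\frac{300N}{d+1}+\ln\frac{2b}{\beta},\qquad
\epsilon(k)=\left(\sqrt{\frac kN}+\sqrt{\frac{2D}{N}}\right)^2.\tag{2}
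$$

**Theorem 1** (existence of cores) *Let Assumptions 1 and 2 hold and let $N\ge d+1$. With probability at least $1-\beta$, the set $F_N(k,\gamma)$ has an $\epsilon(k)$-core simultaneously for all $k=0,\ldots,N$ and all $\gamma\in\Gamma$.*

*Proof* See Sect. 5.2.

Given $\epsilon\in(0,1)$, we have $\epsilon(0)\le\epsilon$ whenever

$$
N\ge\frac4\epsilon\left[(d+1)\ln\frac{450}{\epsilon}+\ln\frac{2b}{\beta}\right].\tag{3}
$$

This follows by applying $\ln y\le\epsilon y/4+\ln(4/\epsilon)-1$ to $y=N/(d+1)$.

### 2.1 On the use of Theorem 1

Only $\ln b$ enters (3), so crude estimates of $b$ are adequate. The following hold for every $\mathbb P$.

- *Convex programs.* Each feasible sublevel set is empty or contractible, so $b=1$ for $\Gamma=\mathbb R$. The same is true for any program whose feasible sublevel sets with at most $d$ scenarios are empty or contractible.
- *Disjunctive constraints.* Let $\mathcal X$ and $c$ be convex, and let each $\mathcal X_\delta$ be a union of $s$ closed convex sets depending arbitrarily on $\delta$. The Mayer–Vietoris sequence gives $\tau(F\cup F')\le\tau(F)+\tau(F')+\tau(F\cap F')$. Hence $b=(2^s-1)^d$ works for $\Gamma=\mathbb R$.
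- *Polynomial constraints.* Suppose that $\mathcal X$, the condition $c\le\gamma$ and every $\mathcal X_\delta$ are each described by non-strict polynomial inequalities whose degrees sum to at most $\kappa$. Milnor's bound [10] gives $b=(2+(d+2)\kappa)^d$ for $\Gamma=\{\gamma\}$.

Bounds at single levels already say something about all feasible points. Suppose that $c$ takes values in $[0,1]$ and that Assumption 2 holds with $b_0$ for every singleton $\Gamma$. It then holds with $b=2Lb_0$ for $\Gamma=\{1/L,2/L,\ldots,1\}$. With confidence $1-\beta$, every $x\in F_N$ therefore shares its component of $F_N\cap\{c\le c(x)+1/L\}$ with a point of risk at most $\epsilon(0)$. The resolution $1/L$ adds only $\ln(2L)$ to $D$.

Theorem 1 gives no procedure for computing a core, and its constants have not been optimized. Once a solution of low complexity has been found, the certificates of [1, 4] will usually be sharper for that solution.

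### 2.2 A comparison with earlier uses of topology

Helly numbers are known to be bounded when all intersections have a bounded number of acyclic components [11]. They are also bounded, with Ramsey-type constants, when all intersections have bounded Betti numbers in low degrees [12]. Such results bound the complexity of a global minimizer and can be combined with [1]. This route needs a hypothesis on arbitrarily many scenarios, and Example 2 shows that its sample size must grow at least linearly with the Betti numbers. Theorem 1 needs $d$ scenarios and depends on them logarithmically.

The idea that Betti numbers should play the part of a VC dimension is due to Kalai and Meshulam, who proposed it for intersection theorems; see [13] for an account. Our proof also draws on three established devices. Truncated Mayer–Vietoris arguments appear in [14], complexes of polynomials restricted to flats appear in spline theory [15], and passing through a sequence of nested samples is standard for $\epsilon$-approximations [16].

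## 3 Non-convex robust scenario optimization

A feasible point is a *strict local minimizer* if all other feasible points near it have larger cost.

**Theorem 2** (all strict local minimizers) *Let Assumptions 1 and 2 hold with $\Gamma=\mathbb R$, and let $N$ satisfy (3). With probability at least $1-\beta$, every strict local minimizer of (1) has risk at most $\epsilon$, and every connected component of the set of global minimizers contains a point of risk at most $\epsilon$.*

*Proof* A strict local minimizer $x^*$ is an isolated point of $F_N(0,c(x^*))$, so it belongs to every core of this set. The set of global minimizers is $F_N(0,\gamma)$ with $\gamma$ the optimal value. Apply Theorem 1. □

The guarantee thus covers any solver that returns a strict local minimizer, however it uses the data. For smooth programs in general position, a bound of this order also follows by counting the local minimizers determined by at most $d$ constraints, in the manner of [5, 17]. Theorem 2 requires no smoothness, constraint qualification or non-degeneracy.

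As an illustration, take the planar example of [1, Sect. 3.1] and add the harmless bound $x_2\ge-1$. With $m$ scenarios, at most $m+1$ components are born and at most $m$ mergers occur, so $b=5$. For $N=400$ and $\beta=10^{-4}$, formula (2) gives $\epsilon(0)<0.22$ for all strict local minimizers before any data are seen.

None of the terms in (3) can be dropped.

**Theorem 3** (optimality of the sample size) *There is an absolute constant $c_0>0$ with the following property. Let $b\ge2^d$, $\epsilon\le1/36$ and $\beta\le1/2$. Suppose that $\mathbb P^N\{V(x_N^*)>\epsilon\}\le\beta$ for every problem in $\mathbb R^d$ that has a unique minimizer $x_N^*$ and satisfies Assumptions 1 and 2 with $\Gamma=\mathbb R$ and this $b$. Then*

$$
N\ge\frac{c_0}{\epsilon}\left(d\ln\frac1\epsilon+\ln\frac b\beta\right).
$$

*Proof* See Sect. 5.3.

### 3.1 Two examples

The first example shows that the core cannot be replaced by the whole feasible set.

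**Example 1** Let $\mathcal X$ be the unit disk and let $c$ be linear. Take distinct points $p_1,p_2,\ldots$ on the circle, converging to a further point $p_\infty$. A scenario selects each $p_n$ independently with probability $\theta\in(0,1)$, and $\mathcal X_\delta$ is the convex hull of $p_\infty$ and the selected points. The program is convex, so $b=1$. Yet, for every $N$, almost surely some $p_n$ lies in $F_N$, and its risk is $1-\theta$.

The second shows that Betti numbers at single levels do not control the exact minimizer with the same efficiency.

**Example 2** Let $\mathbf 1$ denote a vector of ones, and define

$$
K_1=[0,1],\qquad K_n=(\{0,1\}\times K_{n-1})\cup([0,1]\times\{\mathbf 1\}).
$$

The set $K_n$ is a tree with vertex set $\{0,1\}^n$. We embed it in the plane and take it as $\mathcal X$, keeping the original coordinates as labels. Let $c(x)=\sum_i2^{-i}x_i$. For $i\le n$, scenario $i$ imposes $x_i=1$ and has probability $2\epsilon/n$, where $\epsilon\le1/2$. With the remaining probability nothing is imposed.

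By induction, every feasible set is connected and contains $\mathbf 1$. Also by induction, each of its sublevel sets is a forest with at most $n$ components. Indeed, below the level $1/2-2^{-n}$ only the first copy of $K_{n-1}$ is met. From that level on, the first copy and the connecting edge contribute at most one component, and the second copy contributes at most $n-1$.

Thus $b=n$ at each single level, and (3) grows like $\ln n$. The minimizer, however, is the indicator vector of the scenarios drawn. Its risk is at most $\epsilon$ only if at least $n/2$ of them have appeared. By Markov's inequality, this event has probability at most $4\epsilon N/n$.

### 3.2 A sharper result when the topology stays bounded

In Theorem 3, the factor $\ln(1/\epsilon)$ comes from feasible sets that break into more and more pieces as scenarios are added. When this does not happen, the rate $1/N$ is recovered.

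**Theorem 4** (bounded topological variation) *Let Assumption 1 hold, and suppose that $\mathbb E\,\tau(F_m)\le b$ for every $m\ge0$, where $b\ge1$. With probability at least $1-\beta$, all the sets $F_N(0,\gamma)$, $\gamma\in\Gamma$, have an $\bar\epsilon$-core, where*

$$
\bar\epsilon=\frac4N\left[(d+1)\ln\big(2\cdot10^6(d+1)\big)+\ln\frac{800b}{\beta}\right].
$$

*If $\Gamma=\mathbb R$, then on the same event every strict local minimizer of (1) has risk at most $\bar\epsilon$.*

*Proof* See Sect. 5.4.

The convex theory has $d$ where this bound has $d\ln d$. We do not know whether the factor $\ln d$ is necessary.

## 4 Other scenario optimization schemes

### 4.1 Discarded constraints

Removing some scenarios trades reliability for cost; the convex case is analyzed in [18]. With $\min\emptyset=+\infty$, let

$$
J_N(k)=\min\{c(x):x\in\mathcal X,\ \hat V_N(x)\le k/N\},\qquad J(\epsilon)=\min\{c(x):x\in\mathcal X,\ V(x)\le\epsilon\}.
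$$

These are the best cost attainable with $k$ violations and the value of the chance-constrained problem.

**Theorem 5** (discarded constraints) *Let Assumption 1 hold and let $N\ge d+1$.*

*(i) Suppose that Assumption 2 holds with $\Gamma=\mathbb R$. With probability at least $1-\beta$, every strict local minimizer $x^*$ of every program obtained from (1) by removing scenarios satisfies $V(x^*)\le\epsilon(k)$, where $k=N\hat V_N(x^*)$.*

*(ii) Suppose that Assumption 2 holds with the same $b$ for every singleton $\Gamma$. Then $\mathbb P^N\{J_N(k)<J(\epsilon(k))\}\le\beta$ for each $k$.*

*Proof* (i) The $k$ constraints violated at $x^*$ are also violated nearby. Hence any point of $F_N(k,c(x^*))$ close to $x^*$ satisfies all the other constraints, including the retained ones. It follows that $x^*$ is isolated in this set and lies in its core.

(ii) If $\gamma<J(\epsilon(k))$, the set $F_N(k,\gamma)$ has an $\epsilon(k)$-core only when it is empty. Thus $\mathbb P^N\{J_N(k)\le\gamma\}\le\beta$. Let $\gamma$ increase to $J(\epsilon(k))$. □

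### 4.2 The landscape of the empirical risk

Let $\mathcal X$ be compact, and let $f(x,\delta)\in[0,1]$ be a loss that is lower semicontinuous in $x$. Put

$$
R(x)=\mathbb Ef(x,\delta),\qquad R_N(x)=\frac1N\sum_{i=1}^N f(x,\delta_i).
$$

Following [19], two lower semicontinuous functions $u,w$ on $\mathcal X$ are *$\eta$-interleaved* if there are degree-preserving linear maps

$$
H^*(\{u\le a+\eta\})\to H^*(\{w\le a\}),\qquad H^*(\{w\le a+\eta\})\to H^*(\{u\le a\}),\qquad a\in\mathbb R,
$$

that commute with restrictions and whose compositions are the restrictions from level $a+2\eta$ to level $a$.

Interleaving implies $|\min u-\min w|\le\eta$. It also implies that, if $r$ components of $\{u\le a+2\eta\}$ reach down to level $a$, then $\{w\le a+\eta\}$ has at least $r$ components. The same holds with $u$ and $w$ exchanged.

**Theorem 6** (landscapes) *In the above setting, let $N\ge d+1$ and $b\ge1$, and suppose that:*

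*(a) $\mathbb E\,h(\{x\in\mathcal X:f(x,\delta_i)\le\theta_i,\ i\le m\})\le b$ for all $0\le m\le d$ and all $\theta_1,\ldots,\theta_m\in[0,1]$;*

*(b) $\sup_x|R_n(x)-R(x)|\to0$ almost surely.*

*Then, with probability at least $1-\beta$, the functions $R_N$ and $R$ are $\eta$-interleaved for*

$$
\eta=\sqrt{\frac{D'}N}+\frac2N,\qquad D'=(d+1)\ln\frac{300N^2}{d+1}+\ln\frac{4b}\beta.
$$

*Proof* See Sect. 5.5.

Condition (b) holds when $f$ is continuous in $x$ or $\mathbb P$ is discrete. No rate is required in it, and finite versions of Example 1 show that none follows from $d$ and $b$. Condition (a) holds with $b=1$ for quasi-convex losses on a convex domain, although their averages can have arbitrarily many basins. For comparison, the landscape results of [20] rest on uniform convergence rates for gradients and Hessians.

## 5 Proofs

We use three standard facts about sheaves of rational vector spaces on a locally compact $Y\subseteq\mathbb R^d$; see [21, Chap. III]. We write $h^q(\mathcal F)=\dim H_c^q(Y;\mathcal F)$ and $h(\mathcal F)=\sum_qh^q(\mathcal F)$.

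- **(S1)** A short exact sequence of sheaves gives a long exact sequence in $H_c^*$. So does a decomposition of $Y$ into a closed set and its complement, with coefficients in any sheaf. In either case, each of the three total dimensions is at most the sum of the other two.
- **(S2)** $H_c^q(Y;\mathcal F)=0$ for every sheaf $\mathcal F$ and every $q>d$.
- **(S3)** If $A_0\supseteq A_1\supseteq\cdots$ are compact, then $H^*(\bigcap_jA_j)=\varinjlim H^*(A_j)$.

We also use Hoeffding's inequality [22, Theorems 1 and 4]. Let $\bar u$ be the mean of $n$ draws without replacement from a population in $[0,1]$ with mean $v$, and let $\mathrm{kl}$ be the binary relative entropy. For $0\le a\le v$,

$$
\Pr\{\bar u\le a\}\le e^{-n\,\mathrm{kl}(a\|v)}\le e^{-n(\sqrt v-\sqrt a)^2}.\tag{4}
$$

The second step is the usual comparison of relative entropy with Hellinger distance. In addition, $\Pr\{|\bar u-v|>\eta\}\le2e^{-2n\eta^2}$.

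### 5.1 Counting the cells that carry cohomology

Let $Y\subseteq\mathbb R^d$ be locally compact and let $Y_1,\ldots,Y_m$ be closed in $Y$. For $A,T\subseteq\{1,\ldots,m\}$, put

$$
Y_A=Y\cap\bigcap_{i\in A}Y_i,\qquad T(x)=\{i:x\in Y_i\},\qquad Z_T=\{x\in Y:T(x)=T\}.
$$

We call $Z_T$ the *cell* with *pattern* $T$. The sets $\{|T(x)|\ge t\}$ are closed in $Y$, and $\{|T(x)|=t\}$ is the topological disjoint union of its cells. Therefore (S1) gives, for every locally compact union of cells $U$,

$$
h(U)\le\sum_{Z_T\subseteq U}h(Z_T).\tag{5}
$$

**Lemma 1** *Let $S$ be a polynomial ring over $\mathbb Q$ in $n\ge2$ variables. Let $(\ell_i)_{i\in T}$ be finitely many linear forms, any $n$ or fewer of which are independent. Consider the complex*

$$
C^j(S,T)=\bigoplus_{A\subseteq T,\ |A|=j}S/(\ell_i:i\in A),
$$

*whose differential is the alternating sum of the quotient maps. Put $p_T=\prod_{i\in T}\ell_i$. Its cohomology satisfies $H^0(S,T)=p_TS$, and $H^j(S,T)=0$ for $1\le j\le n-2$.*

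*Proof* The forms are pairwise non-proportional, so a polynomial is divisible by all of them exactly when it is divisible by $p_T$. This identifies $H^0$.

For the vanishing we use induction on $|T|$. There is nothing to prove if $T=\emptyset$ or $n=2$. Otherwise choose $i\in T$, and put $T'=T\setminus\{i\}$ and $\bar S=S/(\ell_i)$. The forms indexed by $T'$ satisfy the hypothesis in $\bar S$, which has $n-1$ variables.

The summands with $i\in A$ form a copy of $C(\bar S,T')$ shifted by one degree, and the quotient is $C(S,T')$. We obtain exact sequences

$$
H^{j-1}(S,T')\to H^{j-1}(\bar S,T')\to H^j(S,T)\to H^j(S,T').
$$

For $1\le j\le n-2$, the last term vanishes by induction. If $j\ge2$, so does the second. If $j=1$, the first arrow is, up to sign, the surjection $p_{T'}S\to p_{T'}\bar S$. □

**Lemma 2** (cell count) *With the notation above,*

$$
\sum_Th(Z_T)\le2^{d+1}\sum_{|A|\le d}\binom{m+d+1}{d+1-|A|}\,h(Y_A).\tag{6}
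$$

*Proof* Let $S=\mathbb Q[u_0,\ldots,u_d]$. Denote its homogeneous part of degree $t$ by $S_t$, which is zero for $t<0$. Take $\ell_i=\sum_{r=0}^di^ru_r$ for $i=1,\ldots,m$. Any $d+1$ or fewer of these forms are independent.

Let $\mathcal F_t$ be the sheaf on $Y$ of locally constant functions $g$ with values in $S_t$ such that $p_{T(x)}$ divides $g(x)$ at every $x$. Since the $Y_i$ are closed, $T(x')\subseteq T(x)$ for all $x'$ near $x$. Hence the stalk of $\mathcal F_t$ at $x$ is the degree-$t$ part of $p_{T(x)}S$.

*Step 1: from the cells to the sheaves $\mathcal F_t$.* Multiplication by $u_0,\ldots,u_d$ gives a Koszul complex of sheaves

$$
0\to\Lambda^{d+1}S_1\otimes\mathcal F_{t-d-1}\to\cdots\to S_1\otimes\mathcal F_{t-1}\to\mathcal F_t\to\mathcal G_t\to0,
$$

where $\mathcal G_t$ is defined as the cokernel. At $x$, this is the degree-$t$ part of the Koszul complex of the free $S$-module $p_{T(x)}S$, so it is exact.

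The stalk of $\mathcal G_t$ is spanned by the class of $p_{T(x)}$ if $|T(x)|=t$, and is zero otherwise. Thus $\mathcal G_t$ vanishes outside the locally closed set $\{|T(x)|=t\}$ and restricts to the constant sheaf $\mathbb Q$ on each of its cells. By (S1),

$$
\sum_{|T|=t}h(Z_T)=h(\mathcal G_t)\le\sum_{j=0}^{d+1}\binom{d+1}{j}h(\mathcal F_{t-j}).
$$

Summing over $t=0,\ldots,m$ gives

$$
\sum_Th(Z_T)\le2^{d+1}\sum_{t=0}^mh(\mathcal F_t).\tag{7}
$$

*Step 2: from $\mathcal F_t$ to intersections of at most $d$ sets.* Let $\mathbb Q_{Y_A}$ be the constant sheaf on the closed set $Y_A$, extended by zero, and put

$$
\mathcal C^j=\bigoplus_{|A|=j}\big(S/(\ell_i:i\in A)\big)_t\otimes\mathbb Q_{Y_A}.
$$

Alternating sums of quotient and restriction maps make this a complex. Its stalk at $x$ is the degree-$t$ part of $C(S,T(x))$. By Lemma 1, the sequence

$$
0\to\mathcal F_t\to\mathcal C^0\to\cdots\to\mathcal C^{d-1}\to\mathcal C^d
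$$

is exact. Let $\mathcal K^j$ be the image of the arrow into $\mathcal C^j$, so that $\mathcal K^0\cong\mathcal F_t$. For $j<d$, the sequence $0\to\mathcal K^j\to\mathcal C^j\to\mathcal K^{j+1}\to0$ is exact, and therefore

$$
h^r(\mathcal K^j)\le h^r(\mathcal C^j)+h^{r-1}(\mathcal K^{j+1}).
$$

Moreover, $h^0(\mathcal K^j)\le h^0(\mathcal C^j)$ for all $j\le d$. Iterating, we find

$$
h^q(\mathcal F_t)\le\sum_{j=0}^qh^{q-j}(\mathcal C^j)\qquad\text{for }q\le d.
$$

By (S2), no other degree contributes to $h(\mathcal F_t)$. Since $S/(\ell_i:i\in A)$ is a polynomial ring in $d+1-|A|$ variables,

$$
h(\mathcal F_t)\le\sum_{|A|\le d}\binom{t+d-|A|}{d-|A|}h(Y_A).
$$

Substitute this in (7), and use

$$
\sum_{t=0}^m\binom{t+d-j}{d-j}=\binom{m+d+1-j}{d+1-j}\le\binom{m+d+1}{d+1-j}.\qquad\square
$$

By Vandermonde's identity, the coefficients on the right of (6) sum to at most

$$
2^{d+1}\binom{2m+d+1}{d+1}\le G(m):=\left[2e\left(1+\frac{2m}{d+1}\right)\right]^{d+1}.\tag{8}
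$$

### 5.2 Proof of Theorem 1

*Essential patterns.* Given $\delta_1,\ldots,\delta_m$, let $Z_T$ be the set of points of $\mathcal X$ that satisfy exactly the scenarios indexed by $T$. Call $T$ *essential* if $h(Z_T\cap\{c\le\gamma\})\ne0$ for some $\gamma\in\Gamma$.

Choose one such level for each essential pattern, and sort the distinct levels chosen as $\gamma_1<\cdots<\gamma_L$. The slabs $Y^l=\{\gamma_{l-1}<c\le\gamma_l\}$, with $\gamma_0=-\infty$, are locally compact. By (S1), every essential $T$ has $h(Z_T\cap Y^l)\ge1$ for some $l$.

Apply Lemma 2 in each slab and sum over the slabs. The terms belonging to a given $A$ add up to at most $\tau(\mathcal X\cap\bigcap_{i\in A}\mathcal X_{\delta_i})$. Assumption 2 and (8) then give

$$
\mathbb E\,\#\{\text{essential patterns}\}\le\mathbb E\sum_{l,T}h(Z_T\cap Y^l)\le b\,G(m).\tag{9}
$$

*A sequence of larger samples.* Extend the sample to an infinite independent sequence, and set

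$$
n_j=25^jN,\qquad\eta_j=\sqrt{(1+j)D/n_j},\qquad\sigma_j=\sum_{i<j}\eta_i.
$$

The Cauchy–Schwarz inequality gives $\sum_{j\ge0}5^{-j}\sqrt{1+j}\le(5/4)^{3/2}<\sqrt2$. Hence

$$
\sup_j\sigma_j<\sqrt{2D/N}.\tag{10}
$$

A pattern of the first $n_{j+1}$ scenarios determines both $\hat V_{n_j}$ and $\hat V_{n_{j+1}}$. Let $E_j$ be the event that some essential pattern of these scenarios satisfies

$$
\sqrt{\hat V_{n_{j+1}}}>\sqrt{\hat V_{n_j}}+\eta_j.\tag{11}
$$

Permute the $n_{j+1}$ scenarios uniformly at random. This preserves their law and merely relabels the essential patterns. Conditionally on the unpermuted sample, (4) shows that a given pattern satisfies (11) with probability at most $e^{-n_j\eta_j^2}$.

Since $N\ge d+1$ and $102e<300$, we have $G(n_{j+1})\le(300\cdot25^jN/(d+1))^{d+1}$. By (9) and (2),

$$
\Pr(E_j)\le b\,G(n_{j+1})\,e^{-(1+j)D}\le\frac\beta2\big(25^{d+1}e^{-D}\big)^j\le\beta\,2^{-j-1}.
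$$

So, with probability at least $1-\beta$, no $E_j$ occurs.

*Passing to the true risk.* Almost surely,

$$
V(x)\le\liminf_{n\to\infty}\hat V_n(x)\qquad\text{for all }x\in\mathcal X.\tag{12}
$$

To see this, apply the strong law of large numbers to the events $\{\mathcal X_\delta\cap B=\emptyset\}$, where $B$ ranges over the countably many open balls with rational center and radius. For every such ball containing $x$, it gives $\liminf_n\hat V_n(x)\ge\mathbb P\{\mathcal X_\delta\cap B=\emptyset\}$. Because the constraints are closed, the right-hand side tends to $V(x)$ as $B$ shrinks to $x$.

*Construction of the core.* Suppose that (12) holds and no $E_j$ occurs. Fix any $k$ and any $\gamma\in\Gamma$, and define

$$
A_j=\Big\{x\in\mathcal X:\ c(x)\le\gamma,\ \ \sqrt{\hat V_{n_i}(x)}\le\sqrt{k/N}+\sigma_i\ \text{ for }i=0,\ldots,j\Big\}.
$$

Each $\hat V_n$ is lower semicontinuous. Hence the $A_j$ form a decreasing sequence of compact sets, with $A_0=F_N(k,\gamma)$.

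The difference $A_j\setminus A_{j+1}$ is a union of sets $Z_T\cap\{c\le\gamma\}$, where $T$ ranges over some patterns of the first $n_{j+1}$ scenarios. All these patterns satisfy (11), so none is essential. By (5), $h(A_j\setminus A_{j+1})=0$, and thus $H^*(A_j)\to H^*(A_{j+1})$ is an isomorphism.

Let $K=\bigcap_jA_j$. By (S3), $H^*(A_0)\to H^*(K)$ is an isomorphism. By (10) and (12), $V\le\epsilon(k)$ on $K$. Hence $K$ is an $\epsilon(k)$-core.

Whether cores exist depends only on the first $N$ scenarios, so the probability bound holds under $\mathbb P^N$. □

### 5.3 Proof of Theorem 3

*The term $d\ln(1/\epsilon)$.* Put $n=\lfloor1/(4\epsilon)\rfloor\ge9$. Take $\mathcal X=[0,n]^d$ and $c(x)=\sum_ix_i$. The scenario $(i,j)$ is uniform on $\{1,\ldots,d\}\times\{0,\ldots,n-1\}$ and imposes $|x_i-j|\ge1$. With $m$ scenarios, the feasible set is a disjoint union of at most $2^m$ compact boxes. Hence Assumption 2 holds with $2^d\le b$.

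The minimizer is unique. Its $i$-th coordinate is the least $j$ for which $(i,j)$ has not been drawn, or $n$ if all have been drawn. In the latter case call $i$ *complete*. Each incomplete coordinate contributes $1/(dn)$ to the risk. Therefore $V(x_N^*)\le\epsilon$ requires at least $3d/4$ complete coordinates.

Suppose that $N\le\frac14dn\ln n$. For a fixed $i$, the number $M$ of undrawn pairs $(i,j)$ satisfies

$$
\mathbb EM=n\left(1-\frac1{dn}\right)^N\ge ne^{-2N/(dn)}\ge\sqrt n\ge3.
$$

The indicators that make up $M$ are pairwise negatively correlated, so $\operatorname{Var}M\le\mathbb EM$. By Chebyshev's inequality, $i$ is complete with probability at most $1/3$. Markov's inequality then gives $\mathbb P^N\{V(x_N^*)\le\epsilon\}\le4/9<1-\beta$. Consequently $N>\frac14dn\ln n$.

*The term $\ln(b/\beta)$.* Now put $n=\lfloor\log_2b\rfloor\ge1$. Let $\mathcal X$ consist of the points $0,1,\ldots,2^n-1$ on a coordinate axis, with $c(x)=x$. Then $\tau(F_m)\le2^n\le b$.

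Scenario $i\le n$ has probability $2\epsilon/n$ and requires the $i$-th binary digit of $x$ to be one. With the remaining probability nothing is imposed. As in Example 2, $\mathbb P^N\{V(x_N^*)\le\epsilon\}\le4\epsilon N/n$, so $N\ge n/(8\epsilon)$.

With probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$, no constraint is imposed and the risk is $2\epsilon$. Hence $N\ge\ln(1/\beta)/(4\epsilon)$ as well. Averaging the three lower bounds proves the theorem. □

### 5.4 Proof of Theorem 4

We first bound the number of essential patterns with few violations, independently of the sample size.

**Lemma 3** *Under the hypotheses of Theorem 4, let $0<a\le1/2$. For all $m$ and $s$, the expected number of essential patterns of $m$ scenarios with exactly $s$ violations is at most*

$$
2b\left[\frac{64e(d+1)}{a^2}\right]^{d+1}e^{as}.
$$

*Proof* With the slabs of Sect. 5.2, let

$$
\nu_s=\mathbb E\sum_l\sum_{|T|=m-s}h(Z_T\cap Y^l).
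$$

This dominates the quantity to be bounded, and it is finite by (9). Let $k\in\{0,\ldots,m\}$ maximize $\nu_ke^{-ak}$. It suffices to bound this maximum. If $k=0$, then $\nu_0\le\mathbb E\,\tau(F_m)\le b$ and we are done.

If $k\ge1$, assign the scenarios to $r=8k^2$ groups, uniformly and independently of one another and of the sample. Treat the intersection of the constraints in each group as a single closed set. Given the assignment, any intersection of these sets has expected topological variation at most $b$. By Lemma 2 and (8), the expected sum of $h$ over the cells of the groups, in all slabs, is at most $b\,G(r)$.

In one slab, let $Z'$ be a cell of the groups on which exactly $k$ groups are violated. Every point of $Z'$ violates at least $k$ scenarios. Those that violate exactly $k$ form a closed subset $Z''$, which is a topological disjoint union of original cells. By (S1),

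$$
h(Z'')\le h(Z')+h(Z'\setminus Z'').
$$

Apply (5) to the last term, sum over all such $Z'$ and all slabs, and take expectations. This gives

$$
\pi_{k,k}\,\nu_k\le b\,G(r)+\sum_{s>k}\pi_{s,k}\,\nu_s,\tag{13}
$$

where $\pi_{s,k}$ is the probability that $s$ given scenarios occupy exactly $k$ groups.

We have $\pi_{k,k}\ge1-\binom k2/r\ge15/16$. The number of partitions of $s$ elements into $k$ blocks is the complete symmetric polynomial of degree $s-k$ evaluated at $1,\ldots,k$. It is therefore at most $(1+\cdots+k)^{s-k}\le k^{2(s-k)}$, and so

$$
\pi_{s,k}\le(k^2/r)^{s-k}=8^{k-s}.
$$

By the choice of $k$, $\nu_s\le e^{a(s-k)}\nu_k\le2^{s-k}\nu_k$. The sum in (13) is thus at most $\nu_k/3$, whence $\nu_k\le2b\,G(8k^2)$.

Finally, with $y=ak/(d+1)$,

$$
1+\frac{16k^2}{d+1}\le\frac{32(d+1)}{a^2}\Big(1+\frac{y^2}2\Big)\le\frac{32(d+1)}{a^2}\,e^y.
$$

Hence $G(8k^2)e^{-ak}\le[64e(d+1)/a^2]^{d+1}$. □

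We now repeat Sect. 5.2 with $k=0$ and with $D$ replaced by $\bar D=N\bar\epsilon/2$. For the construction of the core it is enough to exclude the events $\bar E_j$, where $\bar E_j$ says that some essential pattern of the first $m=n_{j+1}$ scenarios has

$$
\hat V_{n_j}\le\sigma_j^2\quad\text{and}\quad\hat V_m>\sigma_{j+1}^2.
$$

Put $a=\eta_j^2/(50\sigma_{j+1}^2)$. By (10), $25^{-j}/100\le a\le1/50$.

Consider a pattern with $s>m\sigma_{j+1}^2$ violations. Then $\sqrt{s/m}-\sigma_j\ge\sqrt{s/m}\;\eta_j/\sigma_{j+1}$. By (4), after a random permutation this pattern has $\hat V_{n_j}\le\sigma_j^2$ with probability at most $e^{-2as}$.

Sum over $s$ using Lemma 3. Since $am\sigma_{j+1}^2=(1+j)\bar D/2$ and $1/(1-e^{-a})\le2/a$,

$$
\Pr(\bar E_j)\le2b\left[\frac{64e(d+1)}{a^2}\right]^{d+1}\frac2a\,e^{-(1+j)\bar D/2}
\le\frac\beta2\Big(25\cdot625^{d+1}e^{-\bar D/2}\Big)^j\le\beta\,2^{-j-1}.
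$$

Here we used $64e\cdot10^4<2\cdot10^6$ and the definition of $\bar\epsilon$. Outside these events, the construction yields cores of risk at most $2\bar D/N=\bar\epsilon$. The assertion on local minimizers follows as in Theorem 2. □

### 5.5 Proof of Theorem 6

Functions at uniform distance at most $\eta$ are $\eta$-interleaved, by inclusion of their sublevel sets. Interleavings compose, and their shifts add.

Round the loss to $g=\lceil Nf\rceil/N$, which is again lower semicontinuous. Let $\tilde R_n$ be its empirical mean over $n$ scenarios, so that $|\tilde R_n-R_n|\le1/N$.

Keep $n_j=25^jN$, and consider the $Nn_{j+1}$ closed sets

$$
\{x\in\mathcal X:f(x,\delta_i)\le l/N\},\qquad i\le n_{j+1},\quad 0\le l<N.
$$

Each $g(\cdot,\delta_i)$ is constant on each of their cells. An intersection of at most $d$ of these sets involves at most $d$ scenarios. By (a), Lemma 2 and (8), the expected number of cells with $h\ne0$ is at most

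$$
b\,G(Nn_{j+1})\le b\left(\frac{300\cdot25^jN^2}{d+1}\right)^{d+1}.
$$

Set $\eta_j=\sqrt{(1+j)D'/(2n_j)}$. Apply the permutation argument of Sect. 5.2 with the two-sided Hoeffding bound. Except with probability $\beta2^{-j-1}$, the functions $u=\tilde R_{n_j}$ and $w=\tilde R_{n_{j+1}}$ differ by at most $\eta_j$ on every cell with $h\ne0$. When this is so, define

$$
u'=\max\{u,w-\eta_j\},\qquad w'=\max\{w,u-\eta_j\}.
$$

These functions are lower semicontinuous and constant on cells, and $|u'-w'|\le\eta_j$ everywhere.

We have $u'\ge u$, with equality on all cells with $h\ne0$. By (5), every inclusion $\{u'\le a\}\subseteq\{u\le a\}$ induces an isomorphism in cohomology, and these isomorphisms commute with restrictions. The same holds for $w'$ and $w$. Hence $u$ and $w$ are $\eta_j$-interleaved.

With probability at least $1-\beta$, this holds for all $j$. Then, for every $j$, the functions $R_N$ and $R$ are interleaved with shift

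$$
\frac2N+\sum_{i<j}\eta_i+\sup_x|R_{n_j}(x)-R(x)|.
$$

As in (10), $\sum_{i\ge0}\eta_i<\sqrt{D'/N}$. By (b), the last term tends to zero almost surely. The shift is therefore at most $\eta$ for all large $j$. □

## References

1. Garatti, S., Campi, M.C.: Non-convex scenario optimization. Math. Program. (2024). https://doi.org/10.1007/s10107-024-02074-3
2. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
3. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
4. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)
5. Campi, M.C., Garatti, S., Ramponi, F.A.: A general scenario theory for nonconvex optimization and decision making. IEEE Trans. Autom. Control **63**, 4067–4078 (2018)
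6. Mohajerin Esfahani, P., Sutter, T., Lygeros, J.: Performance bounds for the scenario approach and an extension to a class of non-convex programs. IEEE Trans. Autom. Control **60**, 46–58 (2015)
7. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**, 674–699 (2008)
8. Lauer, F.: Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891 (2023)
9. Alamo, T., Tempo, R., Camacho, E.F.: Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. IEEE Trans. Autom. Control **54**, 2545–2559 (2009)
10. Milnor, J.: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275–280 (1964)
11. Colin de Verdière, É., Ginot, G., Goaoc, X.: Helly numbers of acyclic families. Adv. Math. **253**, 163–193 (2014)
12. Goaoc, X., Paták, P., Patáková, Z., Tancer, M., Wagner, U.: Bounding Helly numbers via Betti numbers. In: A Journey Through Discrete Mathematics, pp. 407–447. Springer (2017)
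13. Avvakumov, S., Bin, M., Goaoc, X.: Intersection patterns of set systems on manifolds with slowly growing homological shatter functions. arXiv:2601.02920 (2026)
14. Basu, S.: Different bounds on the different Betti numbers of semi-algebraic sets. Discrete Comput. Geom. **30**, 65–85 (2003)
15. Billera, L.J.: Homology of smooth splines: generic triangulations and a conjecture of Strang. Trans. Am. Math. Soc. **310**, 325–340 (1988)
16. Matoušek, J., Welzl, E., Wernisch, L.: Discrepancy and approximations for bounded VC-dimension. Combinatorica **13**, 455–466 (1993)
17. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
18. Campi, M.C., Garatti, S.: A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. J. Optim. Theory Appl. **148**, 257–280 (2011)
19. Chazal, F., Cohen-Steiner, D., Glisse, M., Guibas, L.J., Oudot, S.Y.: Proximity of persistence modules and their diagrams. In: Proceedings of the 25th Symposium on Computational Geometry, pp. 237–246 (2009)
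20. Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Ann. Stat. **46**, 2747–2774 (2018)
21. Iversen, B.: Cohomology of Sheaves. Springer, Berlin (1986)
22. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
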